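# Coherent Clusters in Directed Network Systems without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a network of heterogeneous linear systems on an arbitrary weighted directed graph behaves like a network with $k$ nodes. The relevant graph quantity is $\tau_{k+1}$, the largest time for which each of $k+1$ disjoint node sets can hold the associated random walk in expectation. Errors are measured at the worst node, on frequencies where the transfer matrix and the inverse node dynamics are bounded and the coupling gain is bounded above and below. For fixed $k$ and $\tau_{k+1}\to0$, every rank-$k$ model has error $\Omega(\tau_{k+1})$. A reduced network of $k$ fractional clusters, chosen from the graph alone, has error $O(\tau_{k+1}\log(1/\tau_{k+1}))$. For growing $k$, vanishing error is achievable if $\tau_{k+1}(\log 2k)^{1+\delta}\to0$ for some $\delta>0$, and the exponent $1$ cannot be lowered. No constant depends on the network size. The main tool is a $k$-component Doeblin theorem for arbitrary finite Markov chains.

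## 1 Introduction

Large networked systems often respond to disturbances as if they consisted of a few aggregate units. This phenomenon, known as coherence, underlies the dynamic equivalents used in power networks (Chow, 1982). The classical explanation assumes strong coupling within groups, weak coupling between them, and a specific model for each node.

Frequency-domain analysis has removed the last assumption. An undirected network with large algebraic connectivity follows the harmonic mean of its node dynamics (Min, Pates and Mallada, 2023). Min and Mallada (2022a, 2022b) extended this to several clusters. They showed that a large Laplacian eigenvalue $\lambda_{k+1}$ makes the transfer matrix nearly of rank $k$. They also obtained a $k$-node reduced model when the graph comes from a weighted stochastic block model and spectral clustering is assumed to recover the blocks.

For directed graphs, clustering methods bound the error of a selected partition (Ishizaki et al., 2015; Cheng and Scherpen, 2019), but do not determine which graphs have a small accurate reduction. The survey of Cheng and Scherpen (2020) lists clustering of heterogeneous subsystems as an open problem. Eigenvalues cannot supply the criterion: a directed chain can have arbitrarily large nonzero eigenvalues and no accurate low-rank model (Section 5). We therefore ask: *which property of a general directed graph makes the network behave like a network of $k$ aggregate nodes?*

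In this paper, we show that the obstruction is the presence of $k+1$ disjoint sets that the random walk on the graph is slow to leave. Such sets rule out every rank-$k$ model. In their absence, we construct a directed $k$-node network that approximates the response of every node, at frequencies where the network and the inverse node dynamics are bounded and the coupling does not vanish. For fixed $k$ this gives a necessary and sufficient condition for coherence. For growing $k$ the two conditions differ by a factor $(\log k)^{1+o(1)}$, which is unavoidable. The clusters are fractional, which is also unavoidable.

The underlying result concerns Markov chains. For $k=1$ it belongs to the known equivalences between minorization, averaged mixing and hitting times (Aldous, Lovász and Winkler, 1997; Peres and Sousi, 2015). For general $k$ it is a non-reversible analogue of the higher-order Cheeger inequality (Lee, Oveis Gharan and Trevisan, 2014; Li, 2026). Reductions of chains to $k$ states are known under separation of time scales (Bovier and den Hollander, 2015), with dimension-free bounds for almost idempotent kernels (Kitaev, 2025; see also Li, Lin and Ragone, 2026). Fornace and Lindsey (2025) treat reversible chains. We assume neither separation nor reversibility.

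Section 2 describes the model and the algorithm. Section 3 states the Markov chain theorem behind the algorithm, Section 4 gives the error bounds, and Section 5 gives examples. Full proofs are in the appendices.

*Notation:* We write $\|x\|=\max_i|x_i|$, and $\|A\|$ for the induced norm, the largest absolute row sum. Inequalities and positive parts $A_+$ are entrywise. A matrix is *stochastic* if it is nonnegative with unit row sums. For $B\ge0$, $\operatorname{rank}_+B$ is the least number of nonnegative rank-one matrices with sum $B$. Measures are row vectors, $|\nu|$ is total mass, and $A(x,S)=\sum_{y\in S}A(x,y)$. The letter $C$ denotes absolute constants that may change, and $0^{-2}=\infty$.

## 2 Preliminaries

### 2.1 Network Model

There are $n$ nodes with rational scalar dynamics $G(s)=\operatorname{diag}\{g_i(s)\}$ and rational coupling dynamics $f(s)$. The interconnection is a *Laplacian* $L$, meaning that $L\mathbf 1=0$ and $L_{xy}\le0$ for $x\ne y$. It need not be symmetric or connected. The feedback law $y=G(u-fLy)$ has transfer matrix
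$$T(s)=\big(G^{-1}(s)+f(s)L\big)^{-1}.$$

The associated random walk jumps from $x$ to $y$ at rate $-L_{xy}$. Its transition matrix at an independent exponential time of mean $t$ is the resolvent $R_t=(I+tL)^{-1}$.

### 2.2 Network Coherence and Structure-Preserving Model Reduction

**Definition 1.** Let $e_S(x)$ be the expected time for the walk started at $x$ to leave $S\subseteq[n]$. The *depth* of $S$ is $d(S)=\max_xe_S(x)\in[0,\infty]$. For $1\le k<n$, let
$$\tau_{k+1}=\max_{S_0,\dots,S_k\ \text{disjoint}}\ \min_i d(S_i).$$

When finite, $d(S)=\|L_S^{-1}\|$, where $L_S$ is the principal submatrix on $S$. Thus a set is deep if the rest of the network holds it only loosely.

**Definition 2.** A *$k$-node reduced network* consists of a $k\times k$ Laplacian $\hat L$ and stochastic matrices $H\in\mathbb R^{n\times k}$ and $W\in\mathbb R^{k\times n}$. Its node dynamics and transfer matrix are
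$$\hat g_a^{-1}(s)=\sum_iW_{ai}\,g_i^{-1}(s),\qquad \hat T(s)=H\big(\operatorname{diag}\{\hat g_a^{-1}(s)\}+f(s)\hat L\big)^{-1}W.$$

Each aggregate node is a weighted harmonic mean of the original nodes, and its input is averaged with the same weights. Row $i$ of $H$ gives the cluster memberships of node $i$.

### 2.3 Our Algorithm

In the following, $c\in(0,1)$ is the absolute constant of Theorem 3.

> **Algorithm 1: Network Reduction via Regeneration**
>
> **Data:** $L$, $k$, a trial depth $\tau$, and parameters $\varepsilon,t$ satisfying (1).
>
> 1. Run the procedure of Theorem 3. If it returns $k+1$ deep sets, report that $\tau<\tau_{k+1}$. Otherwise it returns $H_0$ and $\Psi$.
> 2. Let $Q$ be $(R_{ct}-cH_0\Psi)_+$ with its rows normalized to sum to one. Set $Z=c(I-(1-c)Q)^{-1}$.
> 3. Set $H=ZH_0$, $W=\Psi Z$ and $\hat L=(I-\Psi H)/t$.
>
> **Result:** The reduced network $(H,\hat L,W)$.

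The algorithm does not use $G$ or $f$. It returns a reduced network whenever $\tau\ge\tau_{k+1}$.

## 3 Structure-Preserving Network Reduction via Regeneration

### 3.1 A Doeblin Theorem with $k$ Components

**Theorem 3.** *There are an absolute constant $c\in(0,1)$ and, for each $\delta>0$, a constant $C_\delta$ with the following property. Let $L$ be any Laplacian, $1\le k<n$, $\tau>0$, $\varepsilon\in[0,1]$, and*
$$t\ \ge\ C_\delta\,\tau\,(\log 2k)^{1+\delta}\min\{\log 2k,\ \varepsilon^{-2}\}.\tag{1}$$
*Then at least one of the following exists:*

*(a) $k+1$ disjoint sets of depth greater than $\tau$;*

*(b) stochastic matrices $H_0\in\mathbb R^{n\times k}$ and $\Psi\in\mathbb R^{k\times n}$ with $\|(cH_0\Psi-R_{ct})_+\|\le\varepsilon$.*

*A randomized procedure finds one of them in an expected number of arithmetic operations polynomial in $n$.*

For $\varepsilon=0$, alternative (b) reads $R_{ct}\ge cH_0\Psi$. From every starting node, the walk then regenerates with probability $c$ in one of $k$ fixed distributions.

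*Proof sketch.* A maximal family of distinguishable starting nodes gives $r$ disjoint deep sets. It also gives a measure of mass at most $r$ that dominates a fixed part of every row of the resolvent. That part of the walk carries only $O(\log 2r)$ information about its starting node, so later steps lose little information. This lets us approximate a longer kernel with $r\operatorname{polylog}r$ sampled rows. A second use of the same estimate turns the approximation into an entrywise inequality. Finally, a recursion over depths removes the surplus $\operatorname{polylog}r$ by charging each distribution to its own deep set. Appendix A gives the proof.

### 3.2 From Regeneration to a Reduced Network

The matrix $Z=c\sum_{j\ge0}(1-c)^jQ^j$ is stochastic. Hence $H$ and $W$ are stochastic and $\hat L$ is a Laplacian. Define
$$R'=cH_0\Psi+(1-c)Q,\qquad L'=(I-R')/(ct).$$
The rows normalized in Step 2 have sums in $[1-c,1-c+\varepsilon]$, so $\|R'-R_{ct}\|\le2\varepsilon$. Moreover $Z^{-1}=tL'+H_0\Psi$, which gives
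$$I-H\Psi=tZL',\qquad WL'=\hat L\Psi.\tag{2}$$

The first identity recovers a slowly varying signal $y$ from its $k$ averages $\Psi y$. The second shows that these averages interact through $\hat L$. For $k=1$ and $\varepsilon=0$ we get $WL=0$ and $\hat T=\hat g\,\mathbf 1W$. On a connected undirected graph this is the usual coherent dynamics.

## 4 Performance Analysis

### 4.1 Approximation Error Bound

**Assumption 1.** There are a set $\Omega\subseteq\mathbb C$ and constants $M,\gamma>0$ such that, for every $s\in\Omega$:

1. $\max_i|g_i^{-1}(s)|\le M$ and $0<|f(s)|<\infty$;
2. $G^{-1}(s)+f(s)L$ is invertible and $\|T(s)\|\le\gamma$.

A typical $\Omega$ is a frequency band. The second item holds on every graph if $f\equiv1$, $\Omega$ lies in the closed right half-plane, and the nodes are output strictly passive: $\operatorname{Re}g_i^{-1}(s)\ge1/\gamma$ for $\operatorname{Re}s>0$. Indeed, $G^{-1}+L$ is then diagonally dominant with margin $1/\gamma$. The $\hat g_a$ inherit this passivity, so both networks are stable. For other dynamics the second item is a hypothesis, and we make no stability claim.

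**Theorem 4.** *Let Assumption 1 hold, and let $\hat T$ be built by Steps 2–3 of Algorithm 1 from any $H_0,\Psi$ satisfying Theorem 3(b). For $s\in\Omega$ with $\theta:=tM/|f(s)|\le1$, put*
$$\omega=\min\{\sqrt\theta,\ k\theta\log(e/\theta)\},\qquad \eta=\omega+\varepsilon/\theta.$$
*There is an absolute $c_1>0$ such that, if $(1+\gamma M)\eta\le c_1$, then $\hat T(s)$ exists and*
$$\|T(s)-\hat T(s)\|\le C\,\frac{(1+\gamma M)^2}{M}\,\eta.$$

The proof is in Appendix B.

### 4.2 Lower Bounds and a Criterion for Coherence

The first lower bound applies to every graph and every reduction method.

**Theorem 5.** *Under Assumption 1, for every $s\in\Omega$ and every complex matrix $X$ of rank at most $k$,*
$$\|T(s)-X\|\ge\frac1{M+12|f(s)|/\tau_{k+1}}.$$

The second shows that reduced networks must lose an almost logarithmic factor in $k$.

**Theorem 6.** *Let $g_i(s)=1/(s+1)$ and $f\equiv1$. For infinitely many $k$ there is a Laplacian with*
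$$\tau_{k+1}\le 8\,\frac{\log\log k}{\log k}$$
*such that $\|T(0)-B\|>1/100$ for every $B\ge0$ with $\operatorname{rank}_+B\le k$. In particular, this holds for $B=\hat T(0)$, for every $k$-node reduced network.*

Both are proved in Appendix C. Together with Theorems 3 and 4, they give the following criterion.

**Corollary 7.** *Consider a sequence of networks satisfying Assumption 1 with common $M$, $\gamma$ and nonempty $\Omega$. Suppose $|f|$ is uniformly bounded above and away from zero on $\Omega$. Let $E_k$ be the infimum of $\sup_\Omega\|T-\hat T\|$ over $k$-node reduced networks.*

1. *For fixed $k$, $E_k\to0$ if and only if $\tau_{k+1}\to0$. In that case $E_k$ eventually lies between constant multiples of $\tau_{k+1}$ and $\tau_{k+1}\log(1/\tau_{k+1})$.*
2. *For $k$ varying along the sequence, $E_k\to0$ if $\tau_{k+1}(\log2k)^{1+\delta}\to0$ for some $\delta>0$. This implication fails for every exponent below $1$.*

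*Proof.* For item 1, use Theorem 5, and use Theorems 3 and 4 with $\tau=\tau_{k+1}$, $\varepsilon=0$ and equality in (1). For item 2, let $x=C_\delta\tau_{k+1}(\log2k)^{1+\delta}$, $\varepsilon=x^{3/8}$ and $t=x^{1/4}$. Then (1) holds and $\eta=O(x^{1/8})$. The last assertion follows from Theorem 6. ∎

## 5 Examples

**A directed chain.** Let node $i\ge2$ listen to node $i-1$ with weight $w$. All nonzero eigenvalues equal $w$. A set avoiding node 1 has depth $1/w$ times the length of its longest run of consecutive nodes, so $\tau_{k+1}=\lfloor(n-1)/k\rfloor/w$. For $w=\sqrt n$ the nonzero eigenvalues diverge, yet Theorem 5 excludes every model of bounded rank. For $w=n$ we have $\tau_{k+1}\le1/k$, so $E_k\to0$ as $k\to\infty$, uniformly in $n$, although the chain has no weak links.

**Two leaders.** Let each follower listen to two leaders with weights $\alpha w$ and $(1-\alpha)w$, where $\alpha$ varies among the followers. Then $\tau_3=1/w$. As $w$ grows, each follower tracks its own convex combination of the leaders. If the values of $\alpha$ fill $[0,1]$, no bounded number of groups can have nearly equal responses within each group. This is why $H$ must be fractional.

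**Undirected graphs.** For symmetric $L$,
$$\tau_{k+1}\le(2+\log n)/\lambda_{k+1}.$$
Indeed, disjointly supported vectors satisfy $(\sum v_i)^TL(\sum v_i)\le2\sum v_i^TLv_i$. Hence one of any $k+1$ disjoint nonempty sets has $\lambda_{\min}(L_S)\ge\lambda_{k+1}/2$. The walk stays in that set until time $u$ with probability at most $\min\{1,\sqrt n\,e^{-u\lambda_{k+1}/2}\}$, and integration gives the bound.

In the block model of Min and Mallada (2022b), $k$ is fixed and $\lambda_{k+1}$ is at least of order $n$ with high probability. Under the hypotheses of Corollary 7, the error at every node is therefore $O(\log^2n/n)$, with no assumption on recovery of the blocks.

## 6 Conclusion

Under the boundedness hypotheses of Corollary 7, a directed network reduces to a fixed number $k$ of aggregate nodes exactly when $\tau_{k+1}$ tends to zero. For growing $k$, the worst-case threshold is $(\log k)^{-1+o(1)}$. We have not determined whether the factor $\log(1/\tau_{k+1})$ is necessary. For exact minorization ($\varepsilon=0$), the best exponent of $\log k$ in Theorem 3 lies between 1 and 2.

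## Appendix A. Proof of Theorem 3

Several ingredients adapt known ideas. Lemma 9 is a maximal-code argument (Feinstein, 1954; Barman and Fawzi, 2018). Lemma 10 uses the entropy method for random walks (see Benjamini et al., 2015). Lemma 11 is a form of soft covering (Wyner, 1975). Step 2 of Algorithm 1 is the splitting construction of Nummelin (1978).

### A.1 Auxiliary Lemmas

For $0<a\le t$, the resolvent identity gives
$$R_t=R_a\Big(\tfrac at I+\big(1-\tfrac at\big)R_t\Big).\tag{3}$$
Consequently $R_aR_t\le2R_t$ when $a\le t/2$, and $R_t^2\le4R_{2t}$.

The second factor in (3) is stochastic. Multiplying a matrix $B\ge0$ on the right by it preserves row sums and does not increase $\operatorname{rank}_+$. It also turns a bound on $\|(B-R_a)_+\|$ into the same bound at time $t$. Hence *the time in every minorization below may be increased*.

**Lemma 8.** *(i) If $Lv\le\beta$ on $S=\{v>0\}$, where $\beta>0$, then $d(S)\ge\max v/\beta$.*

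*(ii) For nonempty $S$, let $P_S=(I+tL_S)^{-1}$. Then $\max_x(P_S\mathbf 1)(x)\ge1-t/d(S)$. If $d(S)<\infty$, then $e_S\le t+d(S)P_S\mathbf 1$ on $S$.*

**Lemma 9.** *Let $a>0$ and $P=R_{10a}$. One can find $r\ge1$ disjoint sets of depth greater than $a$, and a measure $\nu$ with $|\nu|\le r$, such that all row sums of $K(x,y)=\min\{P(x,y),\nu(y)\}$ are at least $1/4$.*

The next three lemmas use these $a,P,r,\nu,K$.

**Lemma 10.** *Let $b>0$, $\zeta\in(0,1]$, $J=12\zeta^{-2}\log4r$ and $\Gamma=J^{-1}I+(1-J^{-1})R_{Jb}$. Put $q=\nu\Gamma$, $\mu_x=K(x,\cdot)\Gamma$ and $\varphi_x=\mu_x/q$, with $0/0=0$. Then, for every $x$,*
$$\sum_{w,z}q(w)R_b(w,z)\,|\varphi_x(w)-\varphi_x(z)|\le\zeta.$$

**Lemma 11.** *For $\varepsilon\in(0,1]$ there are a time $b\in[20a,\ Ca\varepsilon^{-2}\log4r]$ and matrices $A,B\ge0$ such that*
$$A\le4R_b,\qquad A\mathbf 1\ge\tfrac1{64},\qquad\|A-B\|\le\varepsilon,\qquad\operatorname{rank}_+B\le Cr\varepsilon^{-4}\log(4r)\log(4r/\varepsilon).$$

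**Lemma 12.** *Let $c_0=2^{-16}$. There are $t\le Ca\log^24r$ and $0\le B^*\le R_t$ with $B^*\mathbf 1\ge c_0$ and $\operatorname{rank}_+B^*\le Cr\log^24r$.*

For $U\subseteq[n]$, let $R_t^U$ be the resolvent of the walk on $U\cup\{\partial\}$ in which all jumps out of $U$ go to an absorbing state $\partial$. On $U\times U$ it equals $(I+tL_U)^{-1}$ and is at most $R_t$.

Call a nonempty set $S$ *$(h,\kappa,t)$-regenerative* if there are $h$ probability vectors such that, for each $x\in S$, the row $R_t(x,\cdot)$ dominates a nonnegative combination of them with mass at least $\kappa$.

**Lemma 13.** *There is an absolute $C_0\ge1$ with the following property. If $d(U)>a>0$, one can find $r\ge1$ disjoint subsets of $U$ of depth greater than $a$ for which the following holds, with $\ell=\log8r$. For every $\varepsilon\in[0,c_0/2]$ and $t\ge C_0a\ell\min\{\ell,\varepsilon^{-2}\}$, there is $B\ge0$ with*
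$$B\mathbf 1\ge c_0,\qquad\operatorname{rank}_+B\le C_0r\ell^4,\qquad\|(B-R_t^U)_+\|\le\varepsilon.$$
*If also $\varepsilon=0$ and $d(U)\ge4t/c_0$, then $U$ contains a $(\lfloor C_0r\ell^4\rfloor,c_0/2,t)$-regenerative set $U^\circ$ with $d(U^\circ)\ge c_0d(U)/4$.*

Fix $\tau>0$, and call a set of depth greater than $\tau$ a *trap*. A *core at time $t$* is a set that, for some $h\ge1$, is $(h,c_*,t)$-regenerative and contains $h$ disjoint traps. Here $c_*\in(0,c_0/2]$ is an absolute constant, fixed in the proof of the next lemma.

**Lemma 14.** *There is an absolute function $\Lambda(N)=N^{o(1)}$ such that every $U$ with $d(U)>\Lambda(N)\tau$ contains either $N$ disjoint traps or a core at time $\Lambda(N)\tau$.*

### A.2 Proof of Theorem 3

Replacing $\varepsilon$ by $c_0\varepsilon/2$ only changes $C_\delta$, so assume $\varepsilon\le c_0/2$. Set
$$c=c_*c_0/2,\qquad N=\lceil C_0\log^48k\rceil,\qquad a=\Lambda(N)\tau.$$
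Since $\Lambda(N)=N^{o(1)}$, condition (1) with $C_\delta$ large gives
$$t':=ct\ \ge\ C_0\,a\log(8k)\min\{\log8k,\varepsilon^{-2}\}\ \ge\ 2a.$$

**Removing cores.** Start with $U=[n]$. Stop if $d(U)\le a$. Otherwise take the $r$ sets given by Lemma 13 and apply Lemma 14 to each. If a core is found, remove it from $U$ and repeat. If none is found, stop with $rN$ disjoint traps inside $U$. In the first stopping case, put $r=0$.

Let $h_1,h_2,\dots$ be the parameters of the removed cores. We have found $\sum_ih_i+rN$ disjoint traps. If this number exceeds $k$, then (a) holds. Assume it is at most $k$.

**Rows outside $U$.** Each $y\notin U$ lies in a core. Hence $R_{t'}(y,\cdot)\ge B'(y,\cdot)$, where the rows $B'(y,\cdot)$ have mass at least $c_*$ and are nonnegative combinations of $\sum_ih_i$ probability vectors.

**Rows inside $U$.** If $r\ge1$, take $B$ from Lemma 13 at time $t'$. This is allowed because $r\le k$, and it gives $\operatorname{rank}_+B\le rN$. If $r=0$, take $B=0$. In both cases,
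$$B(x,U)+R^U_{t'}(x,\partial)\ge c_0/2\qquad(x\in U).\tag{4}$$
For $r\ge1$ this follows from $B(x,\partial)\le R^U_{t'}(x,\partial)+\varepsilon$. For $r=0$ it follows from $R^U_{t'}(x,U)\le e_U(x)/t'\le1/2$.

Let $E(x,y)$ be the probability that the walk leaves $U$ before the exponential time and first lands at $y$. By the strong Markov property and memorylessness,
$$R_{t'}(x,\cdot)=R^U_{t'}(x,\cdot)|_U+\sum_{y\notin U}E(x,y)R_{t'}(y,\cdot).$$
Define
$$B'(x,\cdot)=B(x,\cdot)|_U+\sum_{y\notin U}E(x,y)B'(y,\cdot)\qquad(x\in U).$$
Since $\sum_yE(x,y)=R^U_{t'}(x,\partial)$, (4) shows that this row has mass at least $c$. Its total excess over $R_{t'}(x,\cdot)$ is at most $\varepsilon$.

All rows of $B'$ are nonnegative combinations of at most $k$ probability vectors. Scale each row down to mass $c$, and pad the list of vectors to length $k$. The result is $cH_0\Psi$, which proves (b).

**Cost.** At most $n$ cores are removed. The recursion in Lemma 14 has $O(\log2N)$ levels, and the calls at each level concern disjoint sets. Each construction in Lemmas 9–13 takes polynomially many operations. The only random step, in Lemma 11, succeeds with probability at least $1/2$, and its success can be checked. ∎

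### A.3 Proofs of Auxiliary Lemmas

**Proof of Lemma 8.** (i) We may assume $d(S)<\infty$. Since $v\le0$ outside $S$, Dynkin's formula at the exit time gives $v\le\beta e_S$ on $S$.

(ii) If $d(S)<\infty$, then $L_Se_S=\mathbf 1$, so $e_S=tP_S\mathbf 1+P_Se_S$. Both claims follow. If $d(S)=\infty$, then $S$ contains a nonempty set that the walk cannot leave, and $P_S\mathbf 1=1$ there. ∎

**Proof of Lemma 9.** For a set $X$ of nodes, let $\nu(y)=\max_{x\in X}P(x,y)$. Start with $X=\emptyset$ and $\nu=0$. Add a node if this raises $|\nu|$ by more than $3/4$. Remove a node if this lowers $|\nu|$ by less than $5/8$. Each move raises $|\nu|-\frac{11}{16}|X|$ by more than $1/16$, so there are at most $16n$ moves.

At the end, let $r=|X|\ge1$. Then $|\nu|\le r$. Since no node can be added, $K\mathbf 1\ge1/4$.

For $x\in X$, let $D_x$ be the set of $y$ at which $x$ is the unique maximizer defining $\nu(y)$. Since $x$ cannot be removed, $u_x=P\mathbf 1_{D_x}$ satisfies $u_x(x)\ge5/8$. The sets $\{u_x>1/2\}$ are disjoint because $\sum_xu_x\le1$. Also $Lu_x=(\mathbf 1_{D_x}-u_x)/(10a)\le1/(10a)$. By Lemma 8(i), each of these sets has depth at least $10a/8>a$. ∎

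**Proof of Lemma 10.** Drop the index $x$ and put $\alpha=1/J\le1/2$. By (3), $\Gamma R_b=R_{Jb}$. Hence
$$q=\alpha\nu+(1-\alpha)qR_b,\qquad\mu=\alpha K(x,\cdot)+(1-\alpha)\mu R_b.\tag{5}$$
Thus $\varphi(z)$ is a weighted average. The value $K(x,z)/\nu(z)\in[0,1]$ has weight $\alpha\nu(z)$, and each value $\varphi(w)$ has weight $(1-\alpha)q(w)R_b(w,z)$.

Let $\psi(u)=u\log u$. A random variable $\xi\ge0$ with mean $m$ satisfies $\mathbb E\psi(\xi)-\psi(m)\ge\mathbb E(\sqrt\xi-\sqrt m)^2$, because $u\log(u/m)-u+m\ge(\sqrt u-\sqrt m)^2$. Apply this at each $z$, multiply by $q(z)$, and sum. Since $\psi\le0$ on $[0,1]$,
$$(1-\alpha)\sum_{w,z}q(w)R_b(w,z)\big(\sqrt{\varphi(w)}-\sqrt{\varphi(z)}\big)^2\le-\alpha\sum_zq(z)\psi(\varphi(z))\le\alpha|\mu|\log\frac{|q|}{|\mu|}\le\alpha\log4r.$$
The last two steps use Jensen's inequality, $1/4\le|\mu|\le1$ and $|q|\le r$.

By (5), $qR_b\le2q$, so $\sum q(w)R_b(w,z)(\sqrt{\varphi(w)}+\sqrt{\varphi(z)})^2\le6$. Cauchy–Schwarz now bounds the required sum by $\sqrt{12\alpha\log4r}=\zeta$. ∎

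**Proof of Lemma 11.** Apply Lemma 10 to the kernel $P=R_{10a}$ with $\zeta=\varepsilon/20$, and set $b=10Ja$. Draw $m=\lceil4Jr/\zeta^2\rceil$ independent nodes $w_i$ from $q/|q|$, and form
$$\frac{|q|}{m}\sum_{i=1}^m\varphi_x(w_i)K(w_i,z).\tag{6}$$
Its expectation is $A_0(x,z)$, where $A_0=K\Gamma K$.

Fix $x$. By Lemma 10, the terms with $\varphi_x(w_i)>2\varphi_x(z)$ have expected total mass at most $2\zeta$. They contribute at most $4\zeta$ to the expected $\ell_1$ error of row $x$. The sum of the other terms has variance, at $z$, at most
$$\frac rm\cdot2\varphi_x(z)\nu(z)\cdot(\mu_xP)(z)\le\frac{4Jr}{m}\mu_x(z)^2\le\zeta^2\mu_x(z)^2.$$
Here we used $K(w,z)^2\le\nu(z)P(w,z)$, and then $\nu\le Jq$ and $\mu_xP\le2\mu_x$ from (5). The expected row error is therefore at most $5\zeta=\varepsilon/4$. So the error is at most $\varepsilon/2$ with probability at least $1/2$.

Repeat the sampling independently $\lceil\log_2(4r/\varepsilon)\rceil$ times. Let $B_0(x,\cdot)$ be a version of (6) with error at most $\varepsilon/2$ if there is one, and zero otherwise. The set of failing $x$ has expected $\nu$-mass at most $\varepsilon/4$. With probability at least $1/2$, its $\nu$-mass is at most $\varepsilon/2$.

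On that event, set $A=KA_0$ and $B=KB_0$. Since $K(x,\cdot)\le\nu$, we have $\|A-B\|\le\varepsilon$. Also $A\mathbf 1\ge4^{-3}$ and $A\le P^2R_b\le4R_b$. Every row of $B$ is a nonnegative combination of the sampled rows $K(w_i,\cdot)$, which gives the rank bound. ∎

**Proof of Lemma 12.** Take $A,B,b$ from Lemma 11 with $\varepsilon=2^{-15}$. Apply Lemma 10 with this $b$ and $\zeta=\varepsilon/4$, and put $t=Jb\le Ca\log^24r$. Write $B(y,z)=\sum_i\alpha_i(y)\beta_i(z)$, where $\alpha_i\ge0$ and the $\beta_i$ are probability vectors.

*Construction.* Call $(y,z)$ *bad* if $B(y,z)>2A(y,z)$, and *good* otherwise. The bad entries of each row of $B$ have mass at most $2\varepsilon$. Reset $\alpha_i(y)$ to zero whenever $\beta_i\{z:(y,z)\text{ bad}\}>1/8$. This removes mass at most $16\varepsilon$ from each row, so afterwards
$$\sum_i\alpha_i(y)\ge\tfrac1{64}-17\varepsilon.\tag{7}$$

Write $q(y)\alpha_i(y)=m_i\pi_i(y)$ with probability vectors $\pi_i$, discarding the indices with $m_i=0$. Let
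$$\mathcal Z_i=\big\{z:\ \pi_i\{y:(y,z)\text{ bad}\}\le1/4\big\}.$$
Markov's inequality gives $\beta_i(\mathcal Z_i)\ge1/2$. Let $h_i(x)$ be a median of $\varphi_x$ under $\pi_i$, and define
$$B^*(x,z)=\frac1{64}\sum_im_i\,h_i(x)\,\beta_i(z)\mathbf 1_{\mathcal Z_i}(z).$$
The sets $\mathcal Z_i$ do not depend on $x$, so $B^*$ satisfies the rank bound.

*Domination.* If $z\in\mathcal Z_i$, the nodes $y$ with $(y,z)$ good and $\varphi_x(y)\ge h_i(x)$ have $\pi_i$-mass at least $1/4$. On good pairs, $B\le8R_b$. Therefore
$$64B^*(x,z)\le4\sum_{y:\,(y,z)\text{ good}}\mu_x(y)B(y,z)\le32(\mu_xR_b)(z)=32(KR_t)(x,z)\le64R_t(x,z).$$

*Mass.* Fix $x$ and drop it from the notation. Put
$$\Delta_i(z)=\sum_y\pi_i(y)\Big(|\varphi(y)-\varphi(z)|\,\mathbf 1_{(y,z)\text{ good}}+\varphi(y)\,\mathbf 1_{(y,z)\text{ bad}}\Big).$$
Lemma 10 and the bound on the bad mass give
$$\sum_im_i\sum_z\beta_i(z)\Delta_i(z)\le8\zeta+2\varepsilon=4\varepsilon.$$

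If $z\in\mathcal Z_i$, the nodes $y$ with $(y,z)$ good and $\varphi(y)\le h_i$ also have $\pi_i$-mass at least $1/4$. Hence $\varphi(z)\le h_i+4\Delta_i(z)$, and
$$\sum_y\pi_i(y)\varphi(y)\le\varphi(z)+\Delta_i(z)\le h_i+5\Delta_i(z).$$
Average this over $z$ with law $\beta_i$ conditioned on $\mathcal Z_i$, multiply by $m_i$, and sum. By (7) and $|\mu|\ge1/4$,
$$\tfrac14\big(\tfrac1{64}-17\varepsilon\big)\le\sum_im_ih_i+40\varepsilon.$$
Thus $\sum_im_ih_i\ge2^{-9}$, and the row sum of $B^*$ is at least $2^{-9}/128=c_0$. ∎

**Proof of Lemma 13.** Apply Lemma 9 to the walk on $U\cup\{\partial\}$, obtaining $\tilde r$ sets. At most one contains $\partial$. Discard it, and use $U$ itself if no set remains. This leaves $r\ge\tilde r/2$ subsets of $U$, so $\log4\tilde r\le\ell$.

If $\varepsilon^{-2}\ge\ell$, take the matrix of Lemma 12. Otherwise take one quarter of the matrix $B$ of Lemma 11. Its row sums are at least $(1/64-\varepsilon)/4\ge c_0$, and its nonnegative rank is at most $Cr\ell^4$. Increasing the time to $t$ proves the first assertion.

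For $\varepsilon=0$, let $U^\circ=\{x\in U:R_t^U(x,\partial)\le c_0/2\}$. After deleting column $\partial$, the rows of $B$ in $U^\circ$ have mass at least $c_0/2$ and are dominated by $R_t$. It remains to bound the depth.

If $d(U)=\infty$, then $U^\circ$ contains a nonempty set that the walk cannot leave. Otherwise put $v=e_U-t-(1-c_0/2)d(U)$. Lemma 8(ii) gives $\{v>0\}\subseteq U^\circ$, and $Lv=1$ on $U$. By Lemma 8(i),
$$d(U^\circ)\ge c_0d(U)/2-t\ge c_0d(U)/4.\qquad∎$$

**Proof of Lemma 14.** Choose an integer $C_1\ge2$ with $C_0r\log^48r\le C_1r^2$ for all $r\ge1$. Set
$$n_0=C_1^2,\qquad h=C_1n_0^2,\qquad t_*=\tau\max\{5h,\ C_0\log^28n_0\},\qquad c_*=\frac{c_0}{32h^2},\qquad a_0=\frac{8t_*}{c_0},$$
and recursively
$$n_{j+1}=n_j^{5/4},\qquad t_j=C_0a_j\log^28n_j,\qquad a_{j+1}=4t_j/c_0.$$
We show by induction that every $U$ with $d(U)>a_j$ contains at least $n_j$ disjoint traps or a core at time $a_j$. This suffices: $a_j/\tau=\exp(O(1+j^2))$, and $n_j\ge N$ for some $j=O(1+\log\log3N)$.

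*Base case.* Apply Lemma 13 with $a=\tau$ and $\varepsilon=0$. If $r\ge n_0$, we are done. Otherwise $U$ contains an $(h,c_0/2,t_*)$-regenerative set $S$ with $d(S)\ge2t_*$. Let $\Psi_1,\dots,\Psi_h$ be its probability vectors. The sets
$$S_i=\{x\in S:\ R_{t_*}(x,\cdot)\ge\tfrac{c_0}{2h}\Psi_i\}$$
cover $S$. By Lemma 8(ii), for some $i$ the function $u=(I+t_*L_S)^{-1}\mathbf 1_{S_i}$, extended by zero, has maximum at least $1/(2h)$.

Since $Lu\le1/t_*$ on $S$, the set $S'=\{u>1/(4h)\}$ has depth at least $t_*/(4h)>\tau$. For $x\in S'$,
$$R_{2t_*}(x,\cdot)\ge\tfrac14R_{t_*}^2(x,\cdot)\ge\tfrac14u(x)\tfrac{c_0}{2h}\Psi_i\ge c_*\Psi_i.$$
So $S'$ is a core with one probability vector.

*Induction step.* Let $d(U)>a_{j+1}$, and apply Lemma 13 with $a=a_j$ and $\varepsilon=0$. If $r\ge n_j^{1/4}$, apply the induction hypothesis to each of the $r$ sets. This gives a core or at least $rn_j\ge n_{j+1}$ disjoint traps.

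If $r<n_j^{1/4}$, then $C_1r^2\le n_j$. Lemma 13 gives a $(C_1r^2,c_0/2,t_j)$-regenerative set $U^\circ$ with $d(U^\circ)\ge t_j>a_j$. By the induction hypothesis, $U^\circ$ contains a core or at least $n_j$ disjoint traps. In the second case, $U^\circ$ is itself a core. ∎

## Appendix B. Proof of Theorem 4

Fix $s$ and write $f=f(s)$. Put $\sigma=|f|/M$, so that $\theta=t/\sigma$. Let $A=R_\sigma$ and $\hat A=(I+\sigma\hat L)^{-1}$, which are stochastic. For $z\in\mathbb C^k$, write $\|z\|_\sigma=\|z\|+\sigma\|\hat Lz\|$.

The next lemma shows that replacing the projected node dynamics by a diagonal matrix costs little once $\hat A$ is applied.

**Lemma 15.** *For diagonal $Y\in\mathbb C^{n\times n}$ and $\hat Y=\operatorname{diag}(WY\mathbf 1)$,*
$$\|\hat A(WYH-\hat Y)z\|\le C\omega\,\|Y\|\,\|z\|_\sigma.$$

*Proof.* Entry $a$ of $(WYH-\hat Y)z$ has modulus at most $\|Y\|V_a$, where $V_a=\sum_b(WH)_{ab}|z_b-z_a|$. It suffices to bound $\hat AV$.

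Let $\hat P=\Psi H$ and $\hat P_j=c(1-c)^j\Psi Q^jH_0$. Then
$$\hat P=\sum_{j\ge0}\hat P_j,\qquad WH=c\sum_{j\ge0}(j+1)\hat P_j,\qquad\hat A(\hat P-I)=\theta(\hat A-I),\tag{8}$$
and $\hat P_j$ has row sums $c(1-c)^j$.

*The square-root bound.* Put $q_a=\sum_b\hat P_{ab}|z_b-z_a|^2$. Since $\sum_j(j+1)^2c(1-c)^j\le2/c^2$, Cauchy–Schwarz gives $V_a\le\sqrt{2q_a}$. With products of vectors taken entrywise,
$$q=(\hat P-I)|z|^2+2t\operatorname{Re}(\bar z\,\hat Lz).$$
By (8), $\|\hat Aq\|\le\theta\|z\|_\sigma^2$. Jensen's inequality gives $\|\hat AV\|\le\sqrt{2\theta}\,\|z\|_\sigma$.

*The nearly linear bound.* Put $v_a=\sum_b\hat P_{ab}|z_b-z_a|$. Fix $a$ and let $\phi_b=|z_b-z_a|$. By convexity, every entry of $(\hat P-I)\phi$ is at least $-t\|\hat Lz\|$. Entry $a$ equals $v_a$. Hence
$$v_a\mathbf 1_{\{a\}}\le(\hat P-I)\phi+t\|\hat Lz\|\mathbf 1.$$
Apply $\hat A$, use (8), and sum over $a$. This gives $\|\hat Av\|\le2k\theta\|z\|_\sigma$.

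Now split the series for $WH$ at $j_0=\lceil c^{-1}\log(e/\theta)\rceil$. Its tail has row sums $(cj_0+1)(1-c)^{j_0}\le(cj_0+1)\theta$, so
$$V\le cj_0\,v+2(cj_0+1)\theta\|z\|\mathbf 1.$$
Therefore $\|\hat AV\|\le Ck\theta\log(e/\theta)\|z\|_\sigma$. ∎

**Step 1: the graph resolvent.** We show that $A_1=H\hat AW$ satisfies
$$\|A-A_1\|\le C\eta.\tag{9}$$
The Laplacian $L_0=(I-R_{ct})/(ct)$ satisfies $L-L_0=ctL_0L$ and $\|L_0-L'\|\le2\varepsilon/(ct)$. Every Laplacian $L$ satisfies $\|\sigma L(I+\sigma L)^{-1}\|\le2$. Two uses of the resolvent identity therefore give
$$\|A-(I+\sigma L')^{-1}\|\le4c\theta+2\varepsilon/(c\theta).$$

Let $\|u\|\le1$, $y=(I+\sigma L')^{-1}u$ and $z=\Psi y$. By (2), $\|y-Hz\|\le2\theta$, $\|z\|_\sigma\le3$, and
$$Wu=(I+\sigma\hat L)z+(WH-I)z+W(y-Hz).$$
Apply $\hat A$ and use Lemma 15 with $Y=I$. Since $\theta\le\omega$, we get $\|\hat AWu-z\|\le C\omega$. Hence $\|A_1u-y\|\le C\omega$, which proves (9).

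**Step 2: inserting the node dynamics.** Let $Y=I-(\sigma/f)G^{-1}(s)$, so that $\|Y\|\le2$. Then
$$T=\frac\sigma fX,\quad X=(I-AY)^{-1}A,\qquad\qquad\hat T=\frac\sigma fH\hat XW,\quad\hat X=(I-\hat A\hat Y)^{-1}\hat A,$$
provided the last inverse exists. We have $\|X\|\le\gamma M$. Hence $(I-AY)^{-1}=I+XY$ has norm at most $\beta:=1+2\gamma M$.

If $c_1$ is small enough, (9) gives $\|(I-A_1Y)^{-1}\|\le2\beta$. The matrix $X_1=(I-A_1Y)^{-1}A_1$ then satisfies
$$\|X_1-X\|=\|(I-A_1Y)^{-1}(A_1-A)(I+YX)\|\le C\beta^2\eta.\tag{10}$$
Put $B_1=\hat AWYH$. Then
$$(I-B_1)^{-1}=I+\hat AWY(I-A_1Y)^{-1}H,\qquad X_1=H(I-B_1)^{-1}\hat AW,$$
and in particular $\|(I-B_1)^{-1}\|\le5\beta$.

**Step 3: making the reduced dynamics diagonal.** Let $E=B_1-\hat A\hat Y$, so that $\|E\|\le4$. Since $\|\hat Au\|_\sigma\le3\|u\|$, Lemma 15 gives $\|E\hat A\|\le C\omega$. Now
$$(I-E)(I-\hat A\hat Y)=I-B_1+E\hat A\hat Y.$$
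For small $c_1$, the right side has an inverse of norm at most $10\beta$. Thus $\hat X$ exists and $\|\hat X\|\le50\beta$. Using $\hat X=\hat A(I+\hat Y\hat X)$, we obtain
$$\|(I-B_1)^{-1}\hat A-\hat X\|=\|(I-B_1)^{-1}E\hat A(I+\hat Y\hat X)\|\le C\beta^2\omega.$$
Combining this with (10) and $|\sigma/f|=1/M$ proves the theorem. ∎

## Appendix C. Proofs of Theorem 5 and Theorem 6

**Proof of Theorem 5.** Take a finite $\tau\in(0,\tau_{k+1}]$ and disjoint sets $S_0,\dots,S_k$ of depth at least $\tau$. By Lemma 8(ii), there are nodes $x_i$ with $R_{\tau/4}(x_i,S_i)\ge3/4$.

For $v=\sum_i\alpha_i\mathbf 1_{S_i}$ with complex $\alpha_i$, put $y=R_{\tau/4}v$. Evaluating at the $x_i$ with largest $|\alpha_i|$ gives $\|y\|\ge\|v\|/2$. Hence
$$\|Ly\|=4\|v-y\|/\tau\le12\|y\|/\tau.$$
The inputs $u=(G^{-1}+fL)y$ form a space of dimension $k+1$, so some nonzero such $u$ has $Xu=0$. For this input, $(T-X)u=y$ and $\|u\|\le(M+12|f|/\tau)\|y\|$. Let $\tau$ tend to $\tau_{k+1}$. ∎

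**Proof of Theorem 6.** The argument uses a rectangle corruption bound, in the spirit of Razborov (1992).

*The graph.* Let $p>1000$ be prime and $\Sigma=\mathbb F_p^2$. The *successors* of $u\in\Sigma$ are the $p$ points $u+(a,a^2)$, $a\in\mathbb F_p$. The nodes are a sink and the pairs $(i,x)$ with $0\le i\le p$ and $x\in\Sigma^p$. Each layer has $m=p^{2p}$ nodes.

Every node except the sink jumps at total rate $p$. From $(i,x)$ with $i<p$, the walk moves to layer $i+1$ and replaces $x_{i+1}$ by a uniformly chosen successor. From layer $p$ it moves to the sink. Set $k=\lfloor m/200\rfloor$.

*Depth.* Among any $k+1$ disjoint sets, some set $S$ avoids the sink and has at most $(p+1)m/k\le400(p+1)$ nodes. From any node, two jumps end in $S$ with probability at most $|S|/p^2\le1/2$. Since $d(S)$ is finite, $d(S)\le2/p+d(S)/2$. Hence $\tau_{k+1}\le4/p$. As $p\le\log k\le2p\log p$, this is at most $8\log\log k/\log k$.

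*Reduction to one layer.* Let $A$ be the adjacency matrix of the successor relation. The block of $T(0)=R_1$ from layer $0$ to layer $j$ is $w_jQ_j$, where
$$w_j=\frac1{p+1}\Big(\frac p{p+1}\Big)^j,\qquad Q_j=p^{-j}A^{\otimes j}\otimes I,\qquad\sum_{j=0}^pw_j\ge\frac12.$$
Suppose $\|T(0)-B\|\le1/100$ and $\operatorname{rank}_+B\le k$. Sum the errors over layer $0$. For some $j$, the corresponding block of $B/w_j$ is a matrix $F=\sum_{i\le k}\alpha_i\beta_i^T$ with nonnegative factors and
$$\sum_{x,z}|F(x,z)-Q_j(x,z)|\le m/50.\tag{11}$$
Call an entry *allowed* if $Q_j$ is positive there, and *forbidden* otherwise.

*Rectangles.* The convolution matrix $Y_0=(pA-\mathbf 1\mathbf 1^T)/(p-1)$ annihilates constants. At every nontrivial character, the eigenvalue of $A$ is either zero or a quadratic Gauss sum of modulus $\sqrt p$. So the spectral norm $\rho$ of $Y=Y_0^{\otimes j}\otimes I$ satisfies
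$$\rho^2\le p^j\big(p/(p-1)\big)^{2p}\le12p^j.$$
The matrix $Y$ equals $1$ on allowed entries and is at least $-1/2$ elsewhere. If a rectangle has $n_1$ allowed and $n_2$ forbidden entries, summing $Y$ over it gives
$$n_1-n_2/2\le\rho\sqrt{n_1+n_2}\le(\rho^2+n_1+n_2)/2.$$
Hence
$$n_1+n_2\le3n_2+12p^j.\tag{12}$$

*Counting the terms.* Let $m_i$ be the total mass of $\alpha_i\beta_i^T$, omitting zero terms. By (11), $\sum_im_i\ge49m/50$. Choose $u_i$ so that the entries of $\alpha_i$ that are at most $u_i$ carry at least half of its mass, and so do those that are at least $u_i$. Choose $v_i$ likewise for $\beta_i$.

If $u_iv_i>2p^{-j}$, then at least a quarter of $m_i$ lies on entries where $F>2Q_j$. By (11), these entries carry $F$-mass at most $2m/50$. Such terms therefore have total mass at most $8m/50$.

For every other term, keep only the entries with $\alpha_i\le u_i$ and $\beta_i\le v_i$. They carry mass at least $m_i/4$. The truncated term is an integral, over $[0,u_i]\times[0,v_i]$, of indicators of rectangles formed by level sets. Integrating (12) gives
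$$m_i/4\le3\,(\text{forbidden mass of term }i)+24.$$
The total forbidden mass is at most $m/50$. Summing over these terms yields
$$\frac{41m}{200}\le\frac{3m}{50}+24k.$$
Thus $k\ge29m/4800>m/200$, a contradiction.

Finally, every reduced network for these node dynamics has $\hat T(0)=H(I+\hat L)^{-1}W$. This is a product of nonnegative matrices with inner dimension $k$. ∎
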